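# Computational Uncertainty as a Worst-Case Error: A Proof by Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computation-aware Gaussian processes report a variance that accounts for a linear solve having been stopped early. Their central guarantee, due to Wenger, Pleiss, Pförtner, Hennig and Cunningham, identifies this variance and its computational part with two worst-case errors over the unit ball of a reproducing kernel Hilbert space. The original proof first shows that the solver builds an orthogonal projection and then expands two squared norms. We show that both steps can be dropped. Once the guarantee is stated for all bounded linear functionals, the claim at iteration $i$ for one functional *is* the claim at iteration $i-1$ for another. At iteration zero it is the Cauchy–Schwarz inequality. Both identities follow for arbitrary actions, with or without noise.

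## 1 Introduction

Exact Gaussian process (GP) regression requires solving a linear system with one equation per datapoint, and on large datasets the solver is usually stopped early. The IterGP algorithm of Wenger et al. [1] compensates by returning a *combined* variance: the usual *mathematical* posterior variance plus a *computational* term.

The main theorem about IterGP [1, Thm. 2] gives these quantities a deterministic meaning. The combined variance plus the noise variance is the largest squared prediction error over functions of unit norm. The computational term is the largest squared deviation from the exact posterior mean.

The proof in [1] goes through the geometry of the solver. An induction on five simultaneous statements establishes the span and conjugacy of the search directions, a batch formula, and two projection properties. A matrix identity deduced from these then simplifies two norm computations.

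We instead let the theorem serve as its own induction hypothesis. Suppose that we want to predict an arbitrary linear functional of the latent function. Then *one more iteration has the same effect, on both the error and the variance, as changing the functional.* The iterations can therefore be removed one at a time.

**Contribution** We give a self-contained proof of [1, Thm. 2] at full strength (Theorem 1). It consists of one substitution (Proposition 1) and two choices of functional. Its only external ingredients are the reproducing property and the Cauchy–Schwarz inequality. We also recover the two convergence guarantees of [1] for the posterior mean (Corollaries 1 and 2). The proof of Theorem 1 does not depend on the supplementary material.

## 2 Computation-Aware Inference for Linear Functionals

Let $k$ be a positive semidefinite kernel on a set $\mathcal X$, let $\mu$ be a prior mean, and let $\sigma^2\ge0$. Given inputs $X=(x_1,\dots,x_n)$ and labels $y\in\mathbb R^n$, write $K=k(X,X)$, $\hat K=K+\sigma^2I$ and $\bar y=y-\mu(X)$. We assume that $\hat K$ is invertible and that the inputs are distinct. Both assumptions are implicit in [1] (see Section S3 for repeated inputs).

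**The Function Space** Put $k^\sigma(x,x')=k(x,x')+\sigma^2\mathbf 1\{x=x'\}$, so that $k^\sigma(X,X)=\hat K$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k^\sigma$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $a\in\mathbb R^n$, the function $u=k^\sigma(\cdot,X)a$ satisfies

$$
u(X)=\hat Ka\qquad\text{and}\qquad\langle u,g\rangle=a^\top g(X)\quad\text{for all }g\in\mathcal H. \tag{1}
$$

**The Iteration** The exact posterior has mean $\mu_*=\mu+k(\cdot,X)v_*$, where $v_*=\hat K^{-1}\bar y$. Algorithm 1 replaces $\hat K^{-1}$ by a symmetric matrix $C_i$ and $v_*$ by a vector $v_i$.

> **Algorithm 1** (IterGP [1]). Set $C_0=0$ and $v_0=0$. For $i=1,2,\dots$, choose an *action* $s_i\in\mathbb R^n$ and compute
>
> $$d_i=(I-C_{i-1}\hat K)s_i,\qquad \eta_i=s_i^\top\hat Kd_i,\qquad C_i=C_{i-1}+d_id_i^\top/\eta_i,$$
>
> $$\alpha_i=s_i^\top(\bar y-\hat Kv_{i-1}),\qquad v_i=v_{i-1}+\alpha_id_i/\eta_i.$$
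>
> Return $\mu_i=\mu+k(\cdot,X)v_i$ and $k_i=k-k(\cdot,X)C_ik(X,\cdot)$.

We consider any run that is well defined, meaning that no $\eta_i$ vanishes. This is the case exactly when the actions are linearly independent (Section S1). The actions may depend on the labels. As in [1], the resulting matrix $C_i$ is held fixed when a supremum over functions is taken.

The weights satisfy $v_i=C_i\bar y$. Indeed, this holds for $i=0$, and if it holds for $i-1$, then $\alpha_i=d_i^\top\bar y$, so it holds for $i$. The computational covariance is the excess of $k_i$ over the exact posterior covariance:

$$
k_i^{\mathrm{comp}}=k(\cdot,X)(\hat K^{-1}-C_i)k(X,\cdot).
$$

**The Error Form** For $\varphi,g\in\mathcal H$ define the symmetric bilinear form

$$
B_i(\varphi,g)=\langle\varphi,g\rangle-\varphi(X)^\top C_i\,g(X). \tag{2}
$$

The first term is a linear functional of $g$, and the second is its estimate from the data $g(X)$ after $i$ iterations. Thus $B_i(\varphi,g)$ is an *error*, and $B_i(\varphi,\varphi)$ will play the role of the corresponding *variance*.

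### 2.1 Connection to Other Proofs

Besides the proof in [1], there is a classical route through generalized kernel interpolation [2, Ch. 16]. There the worst-case error of the optimal estimate of a functional is the distance from its representer to the span of the observed representers (see also [3, Prop. 3]). To apply this, one must first show that Algorithm 1 computes the orthogonal projection onto that span. Table 1 compares the arguments, with $S_i=(s_1,\dots,s_i)$.

*Table 1: What each argument has to establish.*

| Argument | Auxiliary facts about Algorithm 1 | Remaining work |
|---|---|---|
| Wenger et al. [1, Secs. S2.1, S2.4] | Spans, conjugacy, projections, $C_i=S_i(S_i^\top\hat KS_i)^{-1}S_i^\top$, and $C_i\hat KC_i=C_i$ | A norm formula [4, Lem. 3.9] and two expansions |
| Generalized interpolation | The recursion computes an orthogonal projection | Cauchy–Schwarz and Pythagoras for nested subspaces |
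| This paper | $C_i$ is symmetric | Cauchy–Schwarz and induction by one substitution |

The first argument can be trimmed by proving $C_i\hat KC_i=C_i$ directly by induction. It then still consists of an auxiliary invariant followed by a norm computation. Our proof has neither.

### 2.2 Related Work

For exact GPs, the worst-case reading of the posterior variance is presented by Kanagawa et al. [4, Sec. 3.4]. The theorem of [1] reappears in [5, Thm. S2] and [6, Thm. C.8]. These papers define the posterior in batch form and identify it with exact inference on projected data.

The algebra that we use is old. Our substitution is Lagrange's completion of the square, or equivalently one Gram–Schmidt step for the form $B_{i-1}$. The same identity underlies the Joseph form of the Kalman covariance update [7]. For point observations, rank-one recursions of this kind appear in the recursive kernels of Mouattamid and Schaback [8] and in the Newton basis [9]. Working with general functionals is standard in kernel approximation [2, 3].

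Closest in spirit is the work of Hegde, Pförtner and Cockayne [10]. They express Bayesian linear solvers as affine maps applied to the prior, and they evaluate projected covariances by traversing those maps in reverse. Our contribution is to apply such a backward step to the worst-case statement itself.

## 3 Theoretical Analysis

The argument has two parts:

(a) *the worst-case error equals the standard deviation for every bounded linear functional* (Proposition 1);

(b) *the combined and the computational error are the errors for two particular functionals* (Theorem 1).

### 3.1 Estimation of Linear Functionals

**Proposition 1** (Worst-Case Error of a Linear Functional)
*For every iteration $i\ge0$ and every $\varphi\in\mathcal H$, we have $B_i(\varphi,\varphi)\ge0$ and*

$$
\boxed{\ \max_{\|g\|\le1}B_i(\varphi,g)=\sqrt{B_i(\varphi,\varphi)}\ } \tag{3}
$$

*Proof.* For $i=0$ this is the Cauchy–Schwarz inequality, with equality at $g=\varphi/\|\varphi\|$ (or at $g=0$ if $\varphi=0$).

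Let $i\ge1$, and write $B=B_{i-1}$ and $u=k^\sigma(\cdot,X)s_i$. By (1),

$$
B(u,g)=s_i^\top(I-\hat KC_{i-1})\,g(X)=d_i^\top g(X),\qquad B(u,u)=d_i^\top\hat Ks_i=\eta_i. \tag{4}
$$

Substitute

$$
\psi=\varphi-\frac{B(u,\varphi)}{B(u,u)}\,u,\qquad\text{so that}\qquad B(\psi,u)=0. \tag{5}
$$

By (4) and the update of $C_i$, for every $g\in\mathcal H$,

$$
B(\psi,g)=B(\varphi,g)-\frac{\varphi(X)^\top d_i\,d_i^\top g(X)}{\eta_i}=B_i(\varphi,g). \tag{6}
$$

By (5) and (6), also $B(\psi,\psi)=B(\psi,\varphi)=B_i(\varphi,\varphi)$. Hence the claim for $\varphi$ at iteration $i$ is the claim for $\psi$ at iteration $i-1$, which holds by induction. ∎

### 3.2 Combined and Computational Uncertainty as Special Cases

For $g\in\mathcal H$, let $\mu_*^g=k(\cdot,X)\hat K^{-1}g(X)$ and $\mu_i^g=k(\cdot,X)C_i\,g(X)$ be the exact and the approximate posterior mean for the data $g(X)$.

**Theorem 1** (The Two Worst-Case Identities [1, Thm. 2])
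*Let $\sigma^2\ge0$ and $x\in\mathcal X$. If $\sigma^2>0$, suppose that $x$ is not a training input. Then at every iteration $i$ of Algorithm 1,*

$$
\sup_{\|g\|\le1}\big(g(x)-\mu_i^g(x)\big)=\sqrt{k_i(x,x)+\sigma^2}, \tag{7}
$$

$$
\sup_{\|g\|\le1}\big(\mu_*^g(x)-\mu_i^g(x)\big)=\sqrt{k_i^{\mathrm{comp}}(x,x)}. \tag{8}
$$

*Proof.* Put $b=k(X,x)$. By the hypothesis on $x$, we also have $b=k^\sigma(X,x)$.

For $\varphi=k^\sigma(\cdot,x)$ we have $\varphi(X)=b$ and $\langle\varphi,g\rangle=g(x)$. Therefore

$$
B_i(\varphi,g)=g(x)-\mu_i^g(x),\qquad B_i(\varphi,\varphi)=k(x,x)+\sigma^2-b^\top C_ib,
$$

and (3) is (7).

For $\varphi=k^\sigma(\cdot,X)\hat K^{-1}b$, equation (1) gives $\varphi(X)=b$ and $\langle\varphi,g\rangle=\mu_*^g(x)$. Therefore

$$
B_i(\varphi,g)=\mu_*^g(x)-\mu_i^g(x),\qquad B_i(\varphi,\varphi)=b^\top(\hat K^{-1}-C_i)b,
$$

and (3) is (8). ∎

The proof also explains why there are two identities. The representers of $g\mapsto g(x)$ and $g\mapsto\mu_*^g(x)$ agree on the training inputs, so the algorithm estimates both functionals by the same number $\mu_i^g(x)$. The combined and the computational uncertainty measure the error of this one estimate against the two targets.

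### 3.3 Convergence of the Posterior Mean

**Corollary 1** (Pointwise Bounds [1, Cor. 1])
*Let $x$ be as in Theorem 1, let $\mu=0$, and let $y=h(X)$ for some $h\in\mathcal H$. Then*

$$
|h(x)-\mu_i(x)|\le\|h\|\sqrt{k_i(x,x)+\sigma^2},\qquad|\mu_*(x)-\mu_i(x)|\le\|h\|\sqrt{k_i^{\mathrm{comp}}(x,x)}.
$$

*Proof.* Here $\mu_*=\mu_*^h$, and $\mu_i=\mu_i^h$ because $v_i=C_i\bar y$. The case $h=0$ is trivial. Otherwise insert $g=\pm h/\|h\|$ into (7) and (8). ∎

A third choice of functional yields the other theorem in the main text of [1]. Write $\|a\|_{\hat K}^2=a^\top\hat Ka$, and let $\mathcal H_k$ be the RKHS of $k$.

**Corollary 2** (Bound in RKHS Norm [1, Thm. 1])
*The error of the weights satisfies*

$$
\|v_*-v_i\|_{\hat K}^2=\|v_*\|_{\hat K}^2-\sum_{j=1}^i\frac{\alpha_j^2}{\eta_j}. \tag{9}
$$

*It is nonincreasing in $i$ and vanishes at $i=n$. If $\lambda_{\min}(K)>0$ and $\rho(i)\ge0$ satisfies $\|v_*-v_i\|_{\hat K}\le\rho(i)\|v_*\|_{\hat K}$, then*

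$$
\|\mu_*-\mu_i\|_{\mathcal H_k}\le\rho(i)\sqrt{1+\frac{\sigma^2}{\lambda_{\min}(K)}}\;\|\mu_*-\mu\|_{\mathcal H_k}. \tag{10}
$$

*Proof.* See Section S2. ∎

## 4 Conclusion

An iteration of IterGP can be traded for a change of the functional being predicted, without altering either the error or the variance. The worst-case guarantee after any amount of computation is therefore inherited from the prior, where it is the Cauchy–Schwarz inequality. Because the argument treats all bounded linear functionals at once, it also covers integrals and derivatives whenever they are bounded on $\mathcal H$.

---

# Supplementary Material

## S1 When Algorithm 1 Is Well Defined

Write $u_j=k^\sigma(\cdot,X)s_j$.

**Lemma S1** (Past Actions and Breakdown)
*Suppose that the first $i$ iterations are well defined. Then $B_i(u_j,\cdot)=0$ for all $j\le i$. For any next action, $\eta_{i+1}\ge0$, with equality if and only if $s_{i+1}\in\operatorname{span}\{s_1,\dots,s_i\}$.*

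*Proof.* We prove the first claim by induction on $i$. For $\varphi=u_i$, the substitution (5) gives $\psi=0$. For $\varphi=u_j$ with $j<i$, the induction hypothesis gives $B_{i-1}(\varphi,\cdot)=0$, and hence $\psi=\varphi$. In both cases (6) shows that $B_i(\varphi,\cdot)=0$.

Equation (4) does not involve the new division, so it applies to the next action. With Proposition 1 it gives $\eta_{i+1}=B_i(u_{i+1},u_{i+1})\ge0$. By the first claim, this number vanishes if $s_{i+1}$ lies in the span of the earlier actions.

Conversely, suppose that $\eta_{i+1}=0$. By (3) and (4), $d_{i+1}^\top g(X)=0$ for all $g\in\mathcal H$. By (1), $g(X)$ ranges over all of $\mathbb R^n$, so $d_{i+1}=0$. Hence

$$
s_{i+1}=C_i\hat Ks_{i+1}\in\operatorname{span}\{d_1,\dots,d_i\}\subseteq\operatorname{span}\{s_1,\dots,s_i\}.
$$

The last inclusion follows by induction from $d_j-s_j\in\operatorname{span}\{d_1,\dots,d_{j-1}\}$. ∎

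## S2 Convergence in RKHS Norm

*Proof of Corollary 2.* Take $\varphi=k^\sigma(\cdot,X)v_*$, so that $\varphi(X)=\bar y$. By (1) and $v_i=C_i\bar y$,

$$
B_i(\varphi,g)=(v_*-v_i)^\top g(X)=\big\langle k^\sigma(\cdot,X)(v_*-v_i),\,g\big\rangle.
$$

The maximum of this expression over the unit ball is $\|v_*-v_i\|_{\hat K}$. Since $\alpha_j=d_j^\top\bar y$, we also have

$$
B_i(\varphi,\varphi)=\|v_*\|_{\hat K}^2-\bar y^\top C_i\bar y=\|v_*\|_{\hat K}^2-\sum_{j=1}^i\frac{\alpha_j^2}{\eta_j}.
$$

Thus (3) gives (9).

By Lemma S1 each $\eta_j$ is positive, so the error is nonincreasing. By the same lemma, after $n$ iterations the actions form a basis of $\mathbb R^n$. Then $\varphi\in\operatorname{span}\{u_1,\dots,u_n\}$, so $B_n(\varphi,\cdot)=0$ and $v_n=v_*$.

Finally, put $c^2=1+\sigma^2/\lambda_{\min}(K)$, so that $K\preceq\hat K\preceq c^2K$. Using $\|k(\cdot,X)a\|_{\mathcal H_k}^2=a^\top Ka$, we obtain

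$$
\|\mu_*-\mu_i\|_{\mathcal H_k}\le\|v_*-v_i\|_{\hat K}\le\rho(i)\|v_*\|_{\hat K}\le\rho(i)\,c\,\|\mu_*-\mu\|_{\mathcal H_k},
$$

which is (10). ∎

## S3 Repeated Inputs

The proof in [1], like ours, uses $k^\sigma(X,X)=\hat K$. For $\sigma^2>0$ this holds exactly when the inputs are distinct. For $\sigma^2=0$, distinctness already follows from the invertibility of $\hat K$.

The assumption cannot simply be omitted. Take $k\equiv1$, $\sigma^2=1$, $n=2$, $x_1=x_2\ne x$ and $i=0$. Then $\mu_*^g(x)=\tfrac23g(x_1)$, so the left side of (8) is $\sqrt{8/9}$, while the right side is $\sqrt{2/3}$.

Repeated noisy measurements are covered by treating each repetition as a separate element of $\mathcal X$ with the same values of $k$. Then $k^\sigma(X,X)=\hat K$ holds again, and Proposition 1 and Theorem 1 apply unchanged.
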